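# The Shortest Hopping Code That Evades a Finite-Memory Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer with digital radio frequency memory (DRFM) can choose its frequencies by an arbitrary rule applied to the radar's last $k$ pulses. Opponent-aware learning answers it with one strategy for each of exponentially many histories. This paper asks how short a fixed periodic hopping code can be if it is never jammed. Suppose the jammer threatens $J$ of the $L$ frequencies in each subpulse. When $2J<L$, the worst-case period is $\Theta(k\log k)$, and we determine the leading constant within a factor of two. When $2J\ge L$, the period is exponential in $k$, and its exponent is a zero-error feedback capacity. If the jammer also has $s$ internal states, the condition for short codes becomes $(s+1)J<L$. Along the way, we show that digraphs on $v$ vertices in which every $r$ vertices have a common out-neighbor have largest girth $\Theta(\log\log v)$, for each fixed $r\ge2$.

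## I. Introduction

A frequency-agile radar avoids main-lobe jamming by transmitting where the jammer does not. A DRFM jammer makes this harder, because each transmission also changes where it will strike next. Liu, Pu, Li and Luo [1] model such a jammer by a fixed rule on histories of length $k$. Their algorithm OMD-OME keeps a separate strategy for each history and is judged by universal regret, which compares it with the best response in every round. The resulting table is exponentially large in $k$, whereas a conventional radar simply repeats a stored hopping code.

Hopping sequences have been designed against jammers that try to identify them [2], and opponents with bounded recall have long been studied in repeated games [3], [4]. For an arbitrary rule on histories, an unjammed periodic code is a cycle in a subgraph of the de Bruijn graph. The standard tools for finding short cycles are degree conditions, such as the Caccetta–Häggkvist conjecture [5] and the Chvátal–Szemerédi theorem [6]. Here they give only exponential bounds. This leaves a basic question: *how long must a periodic hopping code be to evade a jammer that remembers $k$ pulses?*

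The answer depends on digraphs in which every few vertices have a common neighbor. Myers [7] and Daskalakis, Mehta and Papadimitriou [8] conjectured that such digraphs have bounded girth. Anbalagan et al. [9] disproved this using a theorem of Haight [10], without estimating the size of their examples. We determine how fast the girth can grow and show that a jammer can simulate the extremal examples. The main contributions are as follows.

- **Short codes:** If the jammer threatens less than half of the band, every rule is evaded by a code of period $O(k\log k)$. This covers all deterministic rules on three or more frequencies.
- **Matching lower bound:** Some rules jam every code of period below $\Omega(k\log k)$. The two bounds differ asymptotically by a factor of two. We also determine the order of growth in the number of subpulses.
- **Exact threshold:** With $s$ internal states, the period is $\Theta(k\log k)$ if $(s+1)J<L$. Otherwise it is exponential, and we find the exponent. No intermediate growth occurs.

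Section II states the model. Section III constructs short codes, and Section IV constructs jammers that force long ones. Section V evaluates the bounds in the setting of [1], and Section VI concludes. Full proofs are in the Appendix.

**Notations:** We write $[N]=\{1,\dots,N\}$. Digraphs are finite and may have loops. The girth is the length of a shortest directed cycle. The vertices reached from $x$ by walks of exactly $t$ arcs form $N_t^+(x)$, and those that reach $x$ by such walks form $N_t^-(x)$. A period need not be the least period.

## II. System Model

### A. Safe Sets

As in [1], a pulse has $M$ subpulses, each using a frequency from a set $\mathcal F$ of size $L$. The radar's action set is $\mathcal A=\mathcal F^M$. A subpulse is jammed when the jammer uses the same frequency. The cost of a pulse lies in $[0,1]$ and is smallest when no subpulse is jammed.

The jammer draws its action from a distribution $\pi(h_n)$, where
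$$h_n=(a_{n-k},\dots,a_{n-1})$$
lists the radar's last $k$ actions. Both history-dependent jammers simulated in [1] have this form. Jammers that also recall their own actions are treated in Remark 3.

The jammer has *width* $J<L$ if, for each history and subpulse, at most $J$ frequencies have positive probability. A deterministic jammer has width one. The actions that are surely unjammed then include a member of
$$\mathcal S_J=\Big\{\prod_{i=1}^M(\mathcal F\setminus B_i):\ B_i\subseteq\mathcal F,\ |B_i|=J\Big\}.$$
Conversely, each member of $\mathcal S_J$ arises by jamming uniformly on the sets $B_i$.

More generally, let $\mathcal A$ be any finite set and $\mathcal S$ any family of nonempty subsets, called *safe sets*. We assume that no action lies in every safe set, since otherwise a constant code suffices.

**Definition 1 (Parameters of a family).** Let $r$ be the largest integer such that any $r$ members of $\mathcal S$ have a common element. Define $\tau$ by
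$$\frac1\tau=\max_\mu\min_{S\in\mathcal S}\mu(S)=\min_\lambda\max_{a\in\mathcal A}\lambda\{S:a\in S\},\tag{1}$$
where $\mu$ and $\lambda$ are distributions on $\mathcal A$ and $\mathcal S$.

The second equality is the minimax theorem. Taking $\lambda$ uniform on $r+1$ sets with empty intersection shows that $\tau>1$. For $\mathcal S_J$, uniform distributions attain (1), and
$$r=\lceil L/J\rceil-1,\qquad \tau=\Big(\frac{L}{L-J}\Big)^M.\tag{2}$$

### B. Hopping Codes

**Definition 2 (Rules and clean sequences).** A *rule* with memory $k$ and $s$ states consists of maps $\sigma:[s]\times\mathcal A^k\to\mathcal S$ and $\varphi:[s]\times\mathcal A^{k+1}\to[s]$. A sequence $(a_n)_{n\in\mathbb Z}$ is *clean* if there are states $e_n$ with
$$a_n\in\sigma(e_n,h_n),\qquad e_{n+1}=\varphi(e_n,h_n,a_n)\qquad\text{for all }n.$$
Let $P_s(k)$ be the maximum, over all such rules, of the shortest period of a periodic clean sequence. Write $P(k)=P_1(k)$.

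Periodic clean sequences exist because safe sets are nonempty and there are finitely many pairs $(e,h)$. Also, $P_s(k)$ is nondecreasing in $s$. Unless stated otherwise, $\mathcal S$ and $s$ are fixed, and implicit constants may depend on them.

**Remark 1 (Relation to regret).** Let $s=1$. A radar that repeats a clean code is never jammed after its first $k$ pulses, whatever the initial history. Its universal regret is therefore at most $k$ at every horizon. Conversely, for any $s$, a periodic code that stays in the safe sets from some time on is clean, because the jammer's state and the phase of the code eventually repeat together.

## III. Short Hopping Codes

### A. Merging Digraphs

**Definition 3 (Merging digraph).** Let $r\ge2$. A digraph is *$r$-merging* if any $r$ vertices, not necessarily distinct, have a common out-neighbor. Let $g_r(v)$ be the largest girth of such a digraph with at most $v$ vertices.

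Up to reversing arcs, these are the digraphs of [9], where it is shown that $g_r(v)\to\infty$.

**Lemma 1 (Largest girth).** For $r\ge2$ and $v\ge2$,
$$\log_r\ln v-2\ \le\ g_r(v)\ \le\ 2\lceil\log_r(\log_2v+1)\rceil .$$

The proof is in Appendix A. The upper bound combines the minimax theorem with the counting step of dependent random choice [11]. The lower bound uses sets of labels as vertices, a device used for girth six in [12].

### B. Upper Bound

**Theorem 1 (Short codes exist).** Let $r\ge2$ and $t=\lceil\log_r(k\log_2|\mathcal A|+1)\rceil$. Every one-state rule with memory $k$ has a clean sequence of period $p$ for every $p\ge2kt$. Moreover, $P(k)\le k\,g_r(|\mathcal A|^k)$.

**Proof sketch.** From any $r$ histories, the radar can keep playing an action that is safe for all of them. After $k$ pulses the histories coincide. Repeating this $t$ times merges $r^t$ histories, which is enough for every history to reach more than half of a suitable distribution. Two samples from that distribution then reach each other with positive probability. See Appendix B.

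## IV. Jammers That Force Long Codes

To jam a code of period much larger than $k$, a jammer needs information that has left its memory. It can store that information in the radar's transmissions, because a radar that avoids being jammed reveals something about the safe sets it was offered.

### A. Writing on the Radar's Pulses

A *list code* of length $u$ for a message set $Z$ assigns a safe set $E(z,y')$ to each $z\in Z$ and each word $y'$ of length less than $u$. For every $y\in\mathcal A^u$, we require the list
$$\Lambda(y)=\{z\in Z:\ y(j)\in E(z,y(1)\cdots y(j-1))\text{ for all }j\in[u]\}$$
to have at most $r$ elements. The jammer *sends* $z$ by offering the sets $E(z,\cdot)$. If the radar stays in them and plays $y$, then $z\in\Lambda(y)$.

The following lemma is essentially due to Shannon [13] for $r=1$ and to Elias [14] for lists. Appendix C recalls the argument.

**Lemma 2 (List codes).** There is an integer $K=K(\mathcal S)$ such that $Z$ has a list code of length $u$ whenever $u\ge K$ and $|Z|\le\tau^{u-K}$.

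We first give the jammer a clock.

**Definition 4 (Block rule).** In a *block rule* with length $u$, depth $q$ and $s$ states, the radar plays words $y_i\in\mathcal A^u$, $i\in\mathbb Z$. The safe set for a letter of $y_i$ is a fixed function of the state $e_i$, the words $y_{i-q},\dots,y_{i-1}$, and the earlier letters of $y_i$. The state $e_{i+1}$ is a fixed function of $e_i,y_{i-q},\dots,y_i$. Clean sequences are defined as before, and periods are counted in blocks.

A jammer reading an old message sees up to $r$ candidates. In a merging digraph, it can move to a common out-neighbor without knowing which candidate is correct.

**Lemma 3 (Simulating a digraph).** Let an $r$-merging digraph have vertex set $V$ and girth $g$. Let $t,q\ge1$ be integers with $t+\lceil\log_r(tq)\rceil<g$. If $V^{tq+1}$ has a list code of length $u$, then some one-state block rule with length $u$ and depth $q$ has no clean sequence of period at most $tq$.

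The rules of Definition 2 have no clock, so they must find block boundaries in the radar's own sequence. The next lemma does this in the manner of Krieger's marker lemma [15], using color reduction [16] and the ruling sets of [17].

**Lemma 4 (Removing the clock).** There is a constant $C=C(|\mathcal A|)$ with the following property. Let $m\ge2$, let $d$ be a positive multiple of $m$, and suppose
$$k\ \ge\ (q+1)\big(m+\lceil m^2/d\rceil\big)+Cd\ln d.\tag{3}$$
If some $s$-state block rule with length $m-1$ and depth $q$ has no clean sequence of period less than $T$, then $P_s(k)\ge mT$.

Lemmas 3 and 4 are proved in Appendices D and E.

### B. Matching Lower Bounds

**Theorem 2 (Optimal order of the period).** If $r\ge2$, then
$$k\log_rk-O(k\log\log k)\ \le\ P(k)\ \le\ 2k\log_rk+O(k).$$
More precisely, with $\ell=\lceil\ln k\rceil$,
$$k\,g_r\big(2^{k/\ell^8}\big)-O(k\log\log k)\ \le\ P(k)\ \le\ k\,g_r(|\mathcal A|^k).\tag{4}$$

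**Proof sketch.** The jammer labels each block and rewrites what it knows about old labels just before they leave its memory. Each rewrite extends their lifetime by almost $k$ pulses and costs one arc in a merging digraph. The blocks have room for the vertices of a digraph with girth about $\log_rk$. See Appendix F.

**Remark 2 (The leading constant).** We do not close the factor of two. By (4), it is the same gap as in Lemma 1: if $g_r(v)\sim c\log_r\ln v$, then $P(k)\sim ck\log_rk$.

Long codes can also be forced with a short memory, if there are many subpulses.

**Theorem 3 (Dependence on subpulses).** Let $\mathcal S=\mathcal S_J$, and fix $k$, $L$ and $J$ with $2J<L$. As $M\to\infty$,
$$k\log_rM-O(\log\log M)\ \le\ P(k)\ \le\ 2k\log_rM+O(1).$$

**Proof sketch.** A single pulse now holds a whole message, so Lemma 3 applies without a clock. See Appendix G.

### C. The Threshold

**Theorem 4 (Dichotomy).** If $s<r$, then $P_s(k)=\Theta(k\log k)$. If $s\ge r$, then
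$$\tau^{\,k-O(k^{2/3}\log k)}\ \le\ P_s(k)\ \le\ 2sk\,\tau^k .$$
For $\mathcal S_J$, the first case holds exactly when $(s+1)J<L$.

**Proof sketch.** If $s<r$, then steering $r$ configurations to a common history merges at least two of them. If $s\ge r$, the jammer can use its state to record which entry of the latest list is correct. It then reads its messages without ambiguity and runs a counter. See Appendix H.

Consider the channel whose input is a safe set and whose output is any element of it. Its zero-error feedback capacity is $\log\tau$ if $r=1$ and zero otherwise [13]. Theorem 4 shows that $k^{-1}\log P(k)$ converges to this capacity for every family $\mathcal S$.

**Remark 3 (The jammer's own actions).** The general model of [1] lets the rule depend on the jammer's past actions. For $M\ge2$, recalling just one of them restores exponential periods. A deterministic jammer can store one of $r=L-1$ states as the frequency of its first subpulse, and run the rule of Theorem 4 with memory $k-1$ on the others. Every unjammed code then has period at least $(L/(L-1))^{(M-1)k-o(k)}$.

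## V. Examples

The experiments of [1] use $L=3$, $M=4$ and $k=2$. Their deterministic jammer has width one and so belongs to the class with short codes. Their stochastic jammer has width two, a class whose worst-case period is $81^k$.

Table I evaluates Theorem 1 for deterministic rules. For comparison, it lists the bound $2k\tau^k$ that follows from the degree condition of [6] (Appendix H).

**Table I.** Guaranteed periods for $L=3$, $M=4$, $J=1$.

| Memory $k$ | Radar histories | Degree bound | Theorem 1 |
|---|---|---|---|
| 2 | 6561 | 102 | 16 |
| 4 | $4.3\times10^7$ | 5254 | 40 |
| 8 | $1.9\times10^{15}$ | $6.9\times10^6$ | 96 |
| 16 | $3.4\times10^{30}$ | $6.0\times10^{12}$ | 224 |

The third frequency is essential. When $J=L-1$, safe sets are singletons, and a de Bruijn cycle [18] gives $P(k)=L^{Mk}$. With two frequencies, this is $2^{Mk}$.

The choice among best responses also matters. For any $L$, a radar that always takes the lowest safe frequency has zero universal regret. Yet a deterministic jammer can steer it between the two lowest frequencies along a cycle of length $2^{Mk}$.

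## VI. Conclusion

A jammer that reacts to the radar's last $k$ pulses and threatens less than half of the band can always be evaded by a code of period $O(k\log k)$, and this order is optimal. With half of the band, or with enough internal states, it can force exponential periods. These results concern the size of an optimal strategy against a given rule, and they do not bound the time needed to learn one. The leading constant in Theorem 2 remains open.

## Appendix

### A. Proof of Lemma 1

**(Upper bound)** In an $r$-merging digraph, any $r^t$ vertices have walks of length $t$ to a common vertex: merge them in groups of $r$ and repeat. Put $t=\lceil\log_r(\log_2v+1)\rceil$ and $w=\lfloor\log_2v\rfloor+1\le r^t$.

Draw $w$ vertices independently from any distribution $\mu$. They all lie in some $N_t^-(z)$, so
$$1\le\sum_z\mu(N_t^-(z))^w .$$
Since $v2^{-w}<1$, some $z$ has $\mu(N_t^-(z))>1/2$. By the minimax theorem, there is a distribution $\nu$ such that
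$$\nu(N_t^+(x))>1/2\qquad\text{for every vertex }x.\tag{5}$$
For independent $x,x'\sim\nu$, the events $x'\in N_t^+(x)$ and $x\in N_t^+(x')$ each have probability above $1/2$. Both therefore hold for some pair, which gives a closed walk of length $2t$.

**(Construction)** Fix $g\ge1$. A vertex is a tuple $(X_0,\dots,X_{g-1})$ of nonempty subsets of $[2r^g]$ with $|X_j|\le r^j$. Put an arc $X\to X'$ when

- $X_j\subseteq X'_{j+1}$ for $0\le j\le g-2$, and
- $X'_0$ is disjoint from every $X_j$.

Any $r$ vertices use at most $r(1+r+\dots+r^{g-1})<2r^g$ labels. Taking unions for $X'_1,\dots,X'_{g-1}$ and an unused label for $X'_0$ gives a common out-neighbor.

Consider a walk of length $j\in[g]$ starting at $X$. The label in $X_0$ lies in the set of index $j-1$ at the penultimate vertex. It is thus absent from the set of index $0$ at the last vertex, so the walk is not closed. The girth is at least $g+1$.

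**(Counting)** The inequality $\sum_{i\le j}\binom Ri\le(\mathrm eR/j)^j$ bounds the logarithm of the number of vertices by
$$r^g\sum_{i=1}^g r^{-i}\ln(2\mathrm er^i)\le r^g\Big(\frac{\ln(2\mathrm e)}{r-1}+\frac{r\ln r}{(r-1)^2}\Big)<4r^g .$$
Take $g=\lfloor\log_r(\frac14\ln v)\rfloor$, so that $g+1>\log_r\ln v-2$. If this $g$ is less than one, a single loop already proves the claim. ∎

### B. Proof of Theorem 1

Form a digraph on $\mathcal A^k$ with an arc $h\to h'$ when the radar, starting from history $h$, can safely play the $k$ actions of $h'$. Given $r$ histories, choose an action in all $r$ safe sets, append it to each, and repeat $k$ times. The chosen word is a common out-neighbor, so the digraph is $r$-merging. A closed walk of length $j$ gives a clean sequence of period $jk$. Hence $P(k)\le k\,g_r(|\mathcal A|^k)$.

Now take $\nu$ from (5) and let $p\ge2kt$. From any history, the histories reachable by exactly $kt$ safe actions have $\nu$-measure above $1/2$. The same holds for $p-kt$ actions, by first playing $p-2kt$ arbitrary safe ones. Sampling two histories from $\nu$ as before gives a closed safe path of exactly $p$ actions. ∎

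### C. Proof of Lemma 2

Let $\lambda$ attain (1), and put $K=\lceil1+|\mathcal S|\tau/(\tau-1)\rceil$. Call a message *alive* if every letter so far lies in the set assigned to that message. Assignments not specified below are arbitrary.

In each of the first $u-K$ steps, split the $Q$ alive messages into classes indexed by $S\in\mathcal S$, of sizes at most $\lceil\lambda(S)Q\rceil$. Assign $S$ to its class. Whatever the next letter is, at most $Q/\tau+|\mathcal S|$ messages stay alive. After these steps, at most $K$ are alive.

In each of the last $K$ steps, if more than $r$ messages are alive, assign sets with empty intersection to $r+1$ of them. At least one dies. At most $r$ remain at the end. ∎

### D. Proof of Lemma 3

**(The rule)** For each set $X$ of at most $r$ vertices, fix a common out-neighbor $\vee X$, arbitrary if $X$ is empty. Put $T=tq$. In block $i$, the jammer sends $z_i=(z_i^0,\dots,z_i^T)\in V^{T+1}$, where
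$$z_i^j=\begin{cases}\vee\{z^0:z\in\Lambda(y_{i-j})\},&1\le j\le q,\\[2pt] \vee\{z^{j-q}:z\in\Lambda(y_{i-q})\},&q<j\le T.\end{cases}$$
The vertex $z_i^0$ is a fixed function of $z_i^1,\dots,z_i^T$, chosen so that each of them has a walk of length $\lceil\log_rT\rceil$ to it. Thus $z_i$ depends only on $y_{i-q},\dots,y_{i-1}$, as required.

**(No short period)** In a clean sequence, $z_i\in\Lambda(y_i)$ for every $i$. Hence there is an arc $z_{i-j}^0\to z_i^j$ for $1\le j\le q$, and an arc $z_{i-q}^{j-q}\to z_i^j$ for $j>q$. By induction on $j$, there is a walk of length $\lceil j/q\rceil$ from $z_{i-j}^0$ to $z_i^j$.

If $(y_i)$ has period $j\le T$, then $z_{i-j}=z_i$. Continuing the walk to $z_i^0$ closes it, with positive length at most $t+\lceil\log_rT\rceil<g$. This contradicts the girth. ∎

### E. Proof of Lemma 4

**(Breaking local periodicity)** For a two-sided sequence $a$, put $\omega_n=(a_{n-4d},\dots,a_{n-1})$. Call $n$ *special* if the word $\omega_n$ has a period less than $d$, and let $p_n$ be its least period. Call $a$ *admissible* if $a_n\ne a_{n-p_n}$ at every special $n$.

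In an admissible sequence, special positions are more than $2d$ apart. Indeed, suppose that $n<n'\le n+2d$ are special, and put $p=p_n$ and $p'=p_{n'}$. The positions $n-p-p',\dots,n$ lie in the window of $\omega_{n'}$, and all but the last lie in the window of $\omega_n$. Therefore
$$a_n=a_{n-p'}=a_{n-p'-p}=a_{n-p},$$
which contradicts admissibility.

Call $n$ and $n'$ *neighbors* if $0<|n-n'|<d$. Neighbors satisfy $\omega_n\ne\omega_{n'}$, since equality would make both special. The next two steps assume that $a$ is admissible.

**(Coloring)** Regard $\omega_n$ as an integer in $[0,|\mathcal A|^{4d})$. The product of $|\omega_n-\omega_{n'}|$ over the neighbors of $n$ is positive and less than $|\mathcal A|^{8d^2}$, so it has $O(d^2)$ prime factors. The least prime $\rho_n$ not dividing it is thus bounded by a polynomial in $d$. Color $n$ by $(\rho_n,\ \omega_n\bmod\rho_n)$. Neighbors get different colors, and all colors can be written with $\kappa=O(\log d)$ bits.

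**(Finding blocks)** Let $R_0=\mathbb Z$. Obtain $R_j$ from $R_{j-1}$ by deleting each point whose $j$th bit is $1$ and that has a neighbor in $R_{j-1}$ whose $j$th bit is $0$. Neighbors in $R_j$ agree in bit $j$, so $R_\kappa$ contains no two neighbors. Each point deleted at step $j$ has a neighbor in $R_j$, so every integer is within $\kappa d$ of $R_\kappa$. The gaps of $R_\kappa$ thus have lengths between $d$ and $2\kappa d+1$.

Split each gap of length $\Gamma$ into $\lfloor\Gamma/m\rfloor\ge d/m$ intervals, as equal as possible and with the longer ones first. Their lengths lie between $m$ and $\bar m=m+\lceil m^2/d\rceil$.

Whether an interval starts at $n$ is a fixed function of the letters within some distance $W_0=O(\kappa d)$ of $n$, and we take $W_0\ge2d$. Shift all intervals to the right by $W_0+1$ and call them *blocks*. Put $W=2W_0+1$, and choose $C$ so that $W\le Cd\ln d$. The $W$ letters before $n$ determine whether $n$ starts a block and whether it is special.

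Since $\bar m\le2d$, each block contains at most one special position. Call its first $m-1$ other positions *active*. Number the blocks consecutively, and let $y_i$ be the word at the active positions of block $i$.

**(Simulation)** Define a rule as follows.

- At a special position $n$, offer a safe set that omits $a_{n-p_n}$.
- At an active position, offer the set prescribed by the block rule.
- At any other position, offer a fixed safe set.
- Update the state as in the block rule at the end of each block, and keep it otherwise.

Let $n$ lie in block $i$ of an admissible sequence. By (3), $k\ge(q+1)\bar m+W$. Hence $h_n$ determines all block boundaries and special positions from the start of block $i-q$ through $n$. Also, $(h_n,a_n)$ determines whether the block ends at $n$. The instructions therefore define $\sigma$ and $\varphi$ on all windows that occur in admissible sequences. On other windows, keep the first instruction and complete the maps arbitrarily.

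Every clean sequence is admissible by the first instruction. Its words $(y_i)$ are then clean for the block rule. If $a$ has period $p$, the partition into blocks is invariant under a shift by $p$. So $(y_i)$ has a period of at most $p/m$ blocks, which gives $p\ge mT$. ∎

### F. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, let $k$ be large, and put $m=\lfloor k/\ell^3\rfloor$ and $d=\ell m$. Then $d\ln d=O(k/\ell)$. The largest $q$ satisfying (3) has
$$qm=k-O(k/\ell),\qquad q=O(\ell^3).$$

Take an $r$-merging digraph with $|V|\le2^{k/\ell^8}$ and girth $g=g_r(2^{k/\ell^8})$. Lemma 1 gives $g\ge\log_rk-O(\log\ell)$ and $g=O(\ell)$. Put
$$t=g-1-\lceil\log_r(gq)\rceil=g-O(\log\ell).$$
Then $t\ge1$ and $t+\lceil\log_r(tq)\rceil<g$.

Since $\log|V^{tq+1}|=O(k/\ell^4)=o(m)$, Lemma 2 provides a list code of length $m-1$. Lemmas 3 and 4 now give
$$P(k)\ge mqt=kg-O(k\log\ell).$$
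This proves both lower bounds. ∎

### G. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, choose $J$-sets $B_0,\dots,B_r$ that cover $\mathcal F$, which is possible by (2). For each message in $Z$ and each subpulse, pick an index in $\{0,\dots,r\}$ independently and uniformly, and jam the corresponding set.

In a given subpulse, $r+1$ given messages receive all $r+1$ indices with probability $\beta=(r+1)!/(r+1)^{r+1}$. If this happens in any subpulse, their safe sets have empty intersection. By the union bound, a list code of length one exists whenever $|Z|^{r+1}\mathrm e^{-\beta M}<1$.

Take an $r$-merging digraph of largest girth $g$ with $|V|\le2^{M/\ln^2M}$, and put $t=g-1-\lceil\log_r(gk)\rceil$. Lemma 1 gives $t\ge\log_rM-O(\log\log M)$ and $t=O(\log M)$. Thus $\log|V^{tk+1}|=o(M)$, and Lemma 3 applies for large $M$ with $u=1$ and $q=k$. A block rule with length one and depth $k$ is an ordinary rule with memory $k$, so $P(k)>tk$. ∎

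### H. Proof of Theorem 4

**(A weighted degree condition)** Chvátal and Szemerédi [6] proved that a loopless digraph with $D$ vertices and minimum out-degree $D'\ge1$ has a cycle of length at most $2D/(D'+1)$. It follows that
$$\nu(N_1^+(x))\ge\delta>0\ \text{ for all }x\quad\Longrightarrow\quad\text{girth}\le2/\delta\tag{6}$$
for any distribution $\nu$ on the vertices of a digraph.

To see this, assume there are no loops. We may take $\nu$ rational, since maximizing $\delta$ is a linear program with integer data. For a common denominator $D$, replace each vertex $z$ by $D\nu(z)$ copies. Apply [6] and project the resulting cycle to a closed walk.

Let $G$ be the digraph on the $v=s|\mathcal A|^k$ configurations $(e,h)$, with an arc for each safe continuation of $k$ actions. A closed walk of length $j$ gives a clean sequence of period $jk$.

**(The case $s<r$)** The lower bound follows from Theorem 2. For the upper bound, any $r$ configurations can safely follow the same $k$ actions. They end with the same history, and so occupy at most $s\le r-1$ configurations.

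By forming disjoint groups of size $r$, any $j\ge r$ vertices can therefore be moved along arcs to at most $j-\lfloor j/r\rfloor\le j(1-\frac1{2r})$ vertices. Put $w=\lceil r\log_2v\rceil$ and $t=\lceil2r\ln w\rceil$. Then any $w$ vertices have walks of length $t$ into some set of fewer than $r$ vertices.

There are at most $v^r$ such sets. As in Appendix A, for every distribution $\mu$, one of them is reached from $\mu$-measure at least $v^{-r/w}\ge1/2$. So some vertex $z$ has $\mu(N_t^-(z))\ge1/(2r)$. The minimax theorem gives a distribution $\nu$ with $\nu(N_t^+(x))\ge1/(2r)$ for all $x$. Applying (6) to the digraph of $t$-arc walks yields
$$P_s(k)\le4rtk=O(k\log k).$$

**(Exponential upper bound)** Let $\mu$ attain (1), and put $\nu(e,h)=\mu^{\otimes k}(h)/s$. From any configuration, $k$ independent actions drawn from $\mu$ are all safe with probability at least $\tau^{-k}$. Thus (6) applies to $G$ with $\delta=\tau^{-k}/s$. This gives $P_s(k)\le2sk\tau^k$ for every $s$.

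**(A counter for $s\ge r$)** It suffices to treat $s=r$ and large $k$. Put $m=\lfloor k^{1/3}\rfloor$ and $d=m^2$. The largest $q$ satisfying (3) has
$$qm=k-O(k^{2/3}\log k),\qquad q=O(k^{2/3}).$$
Let $Q=\lfloor\tau^{m-1-K}/r\rfloor$. By Lemma 2, the set $[Q]\times[r]$ has a list code of length $m-1$. Fix an order on each list. Let $f:[Q]^q\to[Q]$ give the next symbol of a de Bruijn cycle [18], a cyclic word of length $Q^q$ that contains every $q$-tuple exactly once.

In block $i$, the jammer reads entry number $e_i$ of $\Lambda(y_{i-1})$ as $(\hat c_{i-1},\hat e_{i-1})$. It then reads entry number $\hat e_{i-1}$ of $\Lambda(y_{i-2})$ as $(\hat c_{i-2},\hat e_{i-2})$, and continues back through $q$ blocks. A missing entry is read as $(1,1)$. It sends
$$z_i=(c_i,e_i),\qquad c_i=f(\hat c_{i-q},\dots,\hat c_{i-1}).$$
Finally, it sets $e_{i+1}$ to the position of $z_i$ in $\Lambda(y_i)$, or to $1$ if $z_i$ is absent.

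**(Exponential lower bound)** Along a clean sequence, $z_i$ is always entry number $e_{i+1}$ of $\Lambda(y_i)$. All readings are therefore correct, and $(c_i)$ follows the de Bruijn cycle.

Suppose $(y_i)$ has period $p$. Two of the states $e_0,e_p,\dots,e_{rp}$ are equal, and the jammer reads the same $q$-tuple at those two times. Their distance is a positive multiple of $Q^q$, so $p\ge Q^q/r$. Lemma 4 gives
$$\log_\tau P_s(k)\ \ge\ q\,(m-O(1))-O(1)\ =\ k-O(k^{2/3}\log k).$$

For $\mathcal S_J$, formula (2) shows that $s<r$ is equivalent to $(s+1)J<L$. ∎
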